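\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{thmMainAgain}{Theorem \ref{thm:main}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}

\title{A Short Proof of the Guarantee for\\ Contextual Submodular Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommendation, summarization and motion planning all call for short lists of
options whose joint value is submodular. Ross, Zhou, Yue, Dey and Bagnell (2013)
proved that one no-regret learner, reused at every position of the list,
competes with the best list of policies with high probability. Their proof
solves a greedy recurrence with error terms, applies the Azuma--Hoeffding
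inequality to two martingales, and takes a union bound. We replace these steps
by one telescoping sum followed by Markov's inequality. The argument is
self-contained and treats deterministic and randomized learners together. It
recovers the whole theorem with smaller constants, and it also gives a deviation
term that does not depend on the length of the list.
\end{abstract}

\section{Introduction}

A system that recommends articles, or proposes trajectories to a robot, usually
offers several candidates at once. A candidate that resembles earlier ones adds
little, so the value of the list is commonly modeled by a monotone submodular
function. When this function can be evaluated only on training instances, the
rule for building lists has to be learned.

The Submodular Contextual Policy (SCP) algorithm of \citet{ross2013} learns such
a rule with one online learner. Their main theorem states that its lists of
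length $m$ attain a $1-e^{-m/k}$ fraction of the value of the best list of $k$
policies, less the learner's average regret and a deviation term. After $T$
rounds and with confidence $1-\delta$, this term has order
$\sqrt{\ln(1/\delta)/T}$ for deterministic learners. It is larger by a factor of
order $\sqrt{\min(m,k)}$ for randomized ones.

In this paper we give a simpler proof, based on one observation. As a list is
built, its \emph{discounted value}
\[
\Phi_i=(1-1/k)^{m-i}\cdot(\text{value of the first $i$ items})
\]
never decreases and stays in $[0,1]$. Submodularity bounds the regret from below
in terms of the sum of the conditionally expected increments of $\Phi$. Because
the actual increments are nonnegative and total at most $1$, telescoping them
bounds the exponential moment of that sum. This one computation does the work of
the greedy recurrence and of both martingale arguments. The number of increments
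plays no part in it, so the deviation term it gives is
$2\sqrt{\ln(1/\delta)/T}+\ln(1/\delta)/T$ for every learner and all $m$ and $k$.

\section{Related Work}

Reductions from list prediction to online learning build on the analysis of the
greedy algorithm by \citet{nemhauser1978}. Two kinds are relevant here. The
first assigns a separate learner to each position \citep{streeter2008,dey2012}.
The second shares one learner among all positions, and is our subject.

The closest work is the original analysis of \citet{ross2013}. It proves a
greedy bound with an additive error at each position and charges these errors to
the realized regret. One martingale then passes from observed to expected list
values, and a second passes from the sampled policies to the learner's
distribution. The second has $m$ steps per round and is the source of the factor
$\sqrt{\min(m,k)}$. \citet{zhou2013} adapt the recurrence and the first
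martingale to knapsack constraints. For items drawn independently from one
distribution, \citet{nikolaou2026} give a short argument in which the discounted
greedy inequalities are added and the intermediate terms cancel. Their result
concerns expected regret without contexts, and does not give the
high-probability theorem.

We keep the algorithm and weights of \citet{ross2013}, and their comparison with
the average policy of the optimal list. Our cancellation is that of
\citet{nikolaou2026}, carried out inside an exponential moment. The computation
in Lemma~\ref{lem:exp} is a classical way to compare an increasing process with
its compensator \citep{garsia1973,neveu1975}; see \citet{freedman1973} and
\citet{storopoli2026} for related tail bounds. The passage from regret to
expected performance is an online-to-batch conversion in the sense of
\citet{cesabianchi2004}. Our contribution is to identify an increasing process
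for which this classical computation yields the entire theorem. None of the
cited results is assumed in the proof.

\section{Background}
\label{sec:background}

We work in the setting of \citet{ross2013}. Lists are formed from a set of items
$\mathcal{S}$, with repetition allowed, and $\oplus$ is concatenation. Each
state $x$ has a reward function $f_x$ on lists, with values in $[0,1]$ and
$f_x(\emptyset)=0$. Write $b(s|L,x)=f_x(L\oplus s)-f_x(L)$. For all lists $L,L'$
and items $s$ we assume:
\begin{enumerate}
\item \textbf{Monotonicity:} $f_x(L\oplus L')\ge\max\{f_x(L),f_x(L')\}$.
\item \textbf{Submodularity:} $b(s|L\oplus L',x)\le b(s|L,x)$.
\end{enumerate}

\subsection{Learning Problem}

States are drawn independently from an unknown distribution $D$. We build lists
of length $m\ge1$ and compete with lists of length $k\ge1$.

\textbf{Context-Free.} The list is chosen without information about the state.
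The benchmark $L^*_k$ maximizes $F(L)=\E_{x\sim D}[f_x(L)]$ over lists of $k$
items.

\textbf{Contextual.} A policy $\pi$ in a class $\Pi$ selects an item $\pi(x)$
from features of $x$. A list of policies $L_\pi$ thus produces a list of items
$L_\pi(x)$. The benchmark $L^*_{\pi,k}=(\pi^*_1,\dots,\pi^*_k)$ maximizes
$F(L_\pi)=\E_{x\sim D}[f_x(L_\pi(x))]$ over lists of $k$ policies from $\Pi$.

Throughout, $\alpha=e^{-m/k}$, $k'=\min(m,k)$, and $w_i=(1-1/k)^{m-i}$ for
$0\le i\le m$, with $0^0=1$. The weights are nondecreasing, $w_m=1$, and
\begin{equation}\label{eq:weights}
k(1-\alpha)\;\le\;k\bigl(1-(1-1/k)^m\bigr)\;=\;\sum_{i=1}^m w_i\;\le\;k'.
\end{equation}

\section{Context-free List Optimization}

In round $t$ the learner holds a distribution $p_t$ over items. SCP forms a list
$L_t$ from $m$ independent draws from $p_t$, and draws a fresh state $x_t$. Let
$L_{t,i}$ be the prefix of $L_t$ of length $i$. Item $s$ is credited with
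$r_t(s)=\sum_{i=1}^m w_i\,b(s|L_{t,i-1},x_t)$, and the learner is updated with
the loss $\ell_t(s)=\max_{s'}r_t(s')-r_t(s)$.

\subsection{Theoretical Guarantees}

The regret is $\Reg=\sum_t\E_{s\sim p_t}[\ell_t(s)]-\min_s\sum_t\ell_t(s)$. Let
$F(p,m)$ be the mean of $F(L)$ when $L$ consists of $m$ independent draws from
$p$, and let $F(\overline p,m)=\frac1T\sum_{t=1}^TF(p_t,m)$.

\begin{theorem}\label{thm:free}
Let $\delta\in(0,1)$ and $\epsilon=\sqrt{\ln(1/\delta)/T}$. With probability at
least $1-\delta$,
\[
F(\overline p,m)\ge(1-\alpha)F(L^*_k)-\frac{\Reg}{T}
-\min\Bigl\{2\epsilon+\epsilon^2,\ \bigl(1+\sqrt{k'+2}\bigr)\epsilon\Bigr\}.
\]
\end{theorem}

Since $1+\sqrt{k'+2}\le3\sqrt{2k'}$, this implies Theorem~1 of \citet{ross2013}.
It is a special case of the contextual result that follows.

\section{Contextual List Optimization with Stationary Policies}
\label{sec:contextual}

The learner now uses a class $\tilde\Pi\supseteq\Pi$ of policies $\pi(x,L)$,
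which may also look at the list built so far. Members of $\Pi$ ignore $L$. In
round $t$ the learner holds a distribution $\pi_t$ over $\tilde\Pi$, and we call
the learner \emph{deterministic} if every $\pi_t$ is a point mass.
Algorithm~\ref{alg:scp} gives the procedure. We assume nothing about the update
rule.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE \textbf{Input:} lengths $m$ and $k$, and an online learner over
$\tilde\Pi$ with initial distribution $\pi_1$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Draw a fresh state $x_t\sim D$ and set $L_{t,0}=\emptyset$.
\STATE For $i=1,\dots,m$, draw $\pi_{t,i}\sim\pi_t$ independently and set
$L_{t,i}=L_{t,i-1}\oplus\pi_{t,i}(x_t,L_{t,i-1})$.
\STATE Form the costs
$c_{ti}(s)=\max_{s'}b(s'|L_{t,i-1},x_t)-b(s|L_{t,i-1},x_t)$.
\STATE Pass the loss $\ell_t(\pi)=\sum_{i=1}^m w_i\,c_{ti}(\pi(x_t,L_{t,i-1}))$
to the learner, which returns $\pi_{t+1}$.
\ENDFOR
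\end{algorithmic}
\caption{The SCP algorithm of \citet{ross2013}.\label{alg:scp}}
\end{algorithm}

\subsection{Theoretical Guarantees}

The regret is the random variable
\[
\Reg=\sum_{t=1}^T\E_{\pi\sim\pi_t}[\ell_t(\pi)]
-\min_{\pi\in\tilde\Pi}\sum_{t=1}^T\ell_t(\pi),
\]
where each expectation is over $\pi$ alone, with $\ell_t$ held fixed.
\citet{ross2013} denote it by $R$ for deterministic learners and by $\E[R]$ for
randomized ones. Let $F(\pi_t,m)$ be the expected reward of a list built from
$\pi_t$ as in Algorithm~\ref{alg:scp}, on a fresh state. The mixture that first
picks $t$ uniformly has value $F(\overline\pi,m)=\frac1T\sum_{t=1}^TF(\pi_t,m)$.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\epsilon=\sqrt{\ln(1/\delta)/T}$. Put $\kappa=1$ for a
deterministic learner and $\kappa=k'$ otherwise. With probability at least
$1-\delta$,
\[
F(\overline\pi,m)\ge(1-\alpha)F(L^*_{\pi,k})-\frac{\Reg}{T}
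-\min\Bigl\{2\epsilon+\epsilon^2,\ \bigl(1+\sqrt{\kappa+2}\bigr)\epsilon\Bigr\}.
\]
\end{theorem}

The first term of the minimum is free of $m$ and $k$, although the regret of a
particular learner may still depend on them. For the second term,
$1+\sqrt{\kappa+2}\le(1+\sqrt3)\sqrt\kappa\le2\sqrt{2\kappa}$, which gives the
following.

\begin{corollary}\label{cor:original}
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
F(\overline\pi,m)\ge(1-\alpha)F(L^*_{\pi,k})-\frac{\Reg}{T}
-2\sqrt{\frac{2\kappa\ln(1/\delta)}{T}}.
\]
\end{corollary}

This contains both parts of the main theorem of \citet[Theorem~2]{ross2013}, for
all $m$, $k$, $T$ and $\delta$. For deterministic learners it is exactly their
bound. For randomized learners their last term is the larger quantity
$3\sqrt{2k'\ln(2/\delta)/T}$.

\appendix

\section{Proofs of Theoretical Results}

\subsection{Preliminaries}

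We need one lemma. Given $\sigma$-fields
$\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$, write $\E_i$ for expectation
conditional on $\mathcal F_i$.

\begin{lemma}\label{lem:exp}
Let $0=\Phi_0\le\Phi_1\le\dots\le\Phi_m\le1$, where $\Phi_i$ is
$\mathcal F_i$-measurable, and let $y\in[0,1]$ be $\mathcal F_0$-measurable. Put
$V=\sum_{i=1}^m\E_{i-1}[\Phi_i-\Phi_{i-1}]$. Then for every $\lambda\in(0,1)$,
\[
\E_0\bigl[e^{\lambda(V-y)}\bigr]\le
1+\lambda\,\E_0[\Phi_m-y]+\frac{\lambda^2}{1-\lambda}.
\]
\end{lemma}

\begin{proof}
Let $a_i=\E_{i-1}[\Phi_i-\Phi_{i-1}]\in[0,1]$, let $A_i=a_1+\dots+a_i\le V$, and
let $\mu=\E_0[\Phi_m]$. Convexity gives
$e^{\lambda A_i}-e^{\lambda A_{i-1}}\le\lambda a_ie^{\lambda A_i}$, and $A_i$ is
$\mathcal F_{i-1}$-measurable. Hence
\begin{align*}
\E_0\bigl[e^{\lambda V}-1\bigr]
\le\lambda\sum_{i=1}^m\E_0\bigl[a_ie^{\lambda A_i}\bigr]
&=\lambda\sum_{i=1}^m\E_0\bigl[(\Phi_i-\Phi_{i-1})e^{\lambda A_i}\bigr]\\
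&\le\lambda\,\E_0\bigl[\Phi_me^{\lambda V}\bigr]
\le\lambda\mu+\lambda\,\E_0\bigl[e^{\lambda V}-1\bigr].
\end{align*}
The second line replaces $A_i$ by $V$, telescopes, and then uses $\Phi_m\le1$.
Rearranging gives $\E_0[e^{\lambda V}]\le1+\lambda\mu/(1-\lambda)$. Multiply
this by $e^{-\lambda y}\le1-\lambda y+\lambda^2y$ to obtain
\[
\E_0\bigl[e^{\lambda(V-y)}\bigr]
\le1+\lambda(\mu-y)+\lambda^2\Bigl(\frac{\mu}{1-\lambda}+(1-\mu)y\Bigr)
\le1+\lambda(\mu-y)+\frac{\lambda^2}{1-\lambda}.\qedhere
\]
\end{proof}

\subsection{Proofs of Main Results}

Write $\Delta=(1-\alpha)F(L^*_{\pi,k})-F(\overline\pi,m)-\Reg/T$. In the
notation of Section~\ref{sec:contextual}, the main theorem reads as follows.

\begin{thmMainAgain}
With probability at least $1-\delta$, both $\Delta\le2\epsilon+\epsilon^2$ and
$\Delta\le(1+\sqrt{\kappa+2})\epsilon$.
\end{thmMainAgain}

\begin{proof}
Fix a round $t$. Let $\mathcal H_t$ be the history before $x_t$ is drawn,
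including $\pi_t$, and let $\mathcal F_i$ be generated by $\mathcal H_t$, $x_t$
and $\pi_{t,1},\dots,\pi_{t,i}$. Abbreviate $f=f_{x_t}$, $L_i=L_{t,i}$,
$s_j=\pi^*_j(x_t)$ and $f^*=f(s_1\oplus\dots\oplus s_k)$. Both $w_i$ and
$f(L_i)$ are nondecreasing in $i$ and lie in $[0,1]$, so Lemma~\ref{lem:exp}
applies to
\[
\Phi_i=w_if(L_i),\qquad y=(1-\alpha)f^*.
\]
Let $Z_t=V-y$ be the variable that it controls.

By monotonicity and then submodularity, every list $L$ satisfies
\[
f^*\le f(L\oplus s_1\oplus\dots\oplus s_k)
\le f(L)+\sum_{j=1}^k\bigl(f(L\oplus s_j)-f(L)\bigr).
\]
That is, $\frac1k\sum_jf(L\oplus s_j)\ge f^*/k+(1-1/k)f(L)$. Since $\pi_{t,i}$
is a fresh draw from $\pi_t$, we also have
$\E_{\pi\sim\pi_t}[f(L_{i-1}\oplus\pi(x_t,L_{i-1}))]=\E_{i-1}[f(L_i)]$. The
maxima in the costs cancel in any difference of losses, and so
\begin{align*}
\E_{\pi\sim\pi_t}[\ell_t(\pi)]-\frac1k\sum_{j=1}^k\ell_t(\pi^*_j)
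&=\sum_{i=1}^mw_i\Bigl(\frac1k\sum_{j=1}^kf(L_{i-1}\oplus s_j)
-\E_{i-1}[f(L_i)]\Bigr)\\
&\ge\sum_{i=1}^m\Bigl(\frac{w_if^*}{k}+\Phi_{i-1}-\E_{i-1}[\Phi_i]\Bigr)
\;\ge\;-Z_t,
\end{align*}
using $(1-1/k)w_i=w_{i-1}$ and \eqref{eq:weights}. Sum over $t$. The smallest
total loss in $\tilde\Pi$ is at most the average total loss of
$\pi^*_1,\dots,\pi^*_k$, so $\Reg\ge-\sum_tZ_t$. With
$g_t=F(\pi_t,m)-(1-\alpha)F(L^*_{\pi,k})$, this says
\begin{equation}\label{eq:delta}
T\Delta\le\sum_{t=1}^T(Z_t-g_t).
\end{equation}

In round $t$ we have $\Phi_m=f(L_m)$, so $\E[\Phi_m-y\mid\mathcal H_t]=g_t$.
Averaging Lemma~\ref{lem:exp} over $x_t$ and using $1+z\le e^z$ gives
$\E[e^{\lambda(Z_t-g_t)}\mid\mathcal H_t]\le e^{\lambda^2/(1-\lambda)}$. By
\eqref{eq:delta} and successive conditioning,
$\E[e^{\lambda T\Delta}]\le e^{T\lambda^2/(1-\lambda)}$. Take
$\lambda=\epsilon/(1+\epsilon)$. By Markov's inequality, with probability at
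least $1-\delta$,
\begin{equation}\label{eq:tail}
\Delta\le\frac{\lambda}{1-\lambda}+\frac{\ln(1/\delta)}{\lambda T}
=2\epsilon+\epsilon^2.
\end{equation}

The second bound holds on the same event. In every round
$V\le\sum_{i=1}^mw_i\le k'$. For a deterministic learner the whole list is
$\mathcal F_0$-measurable, so $V=\Phi_m\le1$. Thus $Z_t\le\kappa$, and as
$g_t\ge-1$, \eqref{eq:delta} gives $\Delta\le\kappa+1$. We may assume
$\Delta>0$. Then \eqref{eq:tail} says $\sqrt{1+\Delta}-1\le\epsilon$, whence
\[
\Delta=\bigl(\sqrt{1+\Delta}+1\bigr)\bigl(\sqrt{1+\Delta}-1\bigr)
\le\bigl(1+\sqrt{\kappa+2}\bigr)\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Apply Theorem~\ref{thm:main} with $\Pi=\tilde\Pi$ the class of constant
policies. In each round the two definitions of $\ell_t$ differ by a term that
does not depend on the item, so the two regrets are equal.
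\end{proof}

\paragraph{Other forms of the theorem.}
The appendix of \citet{ross2013} restates their theorem in two slightly
different forms, and both are covered.

The first allows a randomized learner but uses the realized regret, in which
$\E_{\pi\sim\pi_t}[\ell_t(\pi)]$ is replaced by the weighted cost of the items
actually chosen. For this form, include all $m$ draws of the round in
$\mathcal F_0$. Then $\E_{i-1}[f(L_i)]=f(L_i)$, so the displayed comparison of
losses holds for the realized cost, and $V=\Phi_m\le1$. The rest of the proof is
unchanged and gives Corollary~\ref{cor:original} with $\kappa=1$.

The second has failure probability $\delta+\delta'$ and deviation term
$2\sqrt{2\ln(1/\delta)/T}+\sqrt{2k'\ln(1/\delta')/T}$. It is vacuous if
$\delta+\delta'\ge1$. Otherwise apply Theorem~\ref{thm:main} with
$\delta+\delta'$ in place of $\delta$, and use
$1+\sqrt{k'+2}\le2\sqrt2+\sqrt{2k'}$.

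\begin{thebibliography}{11}

\bibitem[Cesa-Bianchi et~al.(2004)]{cesabianchi2004}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
On the generalization ability of on-line learning algorithms.
\emph{IEEE Transactions on Information Theory}, 50(9):2050--2057, 2004.

\bibitem[Dey et~al.(2012)]{dey2012}
D.~Dey, T.~Y. Liu, M.~Hebert, and J.~A. Bagnell.
Contextual sequence prediction with application to control library optimization.
In \emph{Robotics: Science and Systems}, 2012.

\bibitem[Freedman(1973)]{freedman1973}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson
approximation as a by-product.
\emph{Annals of Probability}, 1(6):910--925, 1973.

\bibitem[Garsia(1973)]{garsia1973}
A.~M. Garsia.
On a convex function inequality for martingales.
\emph{Annals of Probability}, 1(1):171--174, 1973.

\bibitem[Nemhauser et~al.(1978)]{nemhauser1978}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
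An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14:265--294, 1978.

\bibitem[Neveu(1975)]{neveu1975}
J.~Neveu.
\emph{Discrete-Parameter Martingales}.
North-Holland, 1975.

\bibitem[Nikolaou and Terzi(2026)]{nikolaou2026}
I.~Nikolaou and E.~Terzi.
Efficient online submodular maximization with bandit feedback.
arXiv:2611.11808, 2026.

\bibitem[Ross et~al.(2013)]{ross2013}
S.~Ross, J.~Zhou, Y.~Yue, D.~Dey, and J.~A. Bagnell.
Learning policies for contextual submodular prediction.
In \emph{International Conference on Machine Learning}, PMLR 28(3):1364--1372,
2013. arXiv:1305.2532.

\bibitem[Storopoli(2026)]{storopoli2026}
J.~Storopoli.
Sharp tail bounds for adapted sums in terms of their compensators.
arXiv:2612.33035, 2026.

\bibitem[Streeter and Golovin(2008)]{streeter2008}
M.~Streeter and D.~Golovin.
An online algorithm for maximizing submodular functions.
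In \emph{Advances in Neural Information Processing Systems}, 2008.

\bibitem[Zhou et~al.(2013)]{zhou2013}
J.~Zhou, S.~Ross, Y.~Yue, D.~Dey, and J.~A. Bagnell.
Knapsack constrained contextual submodular list prediction with application to
multi-document summarization.
arXiv:1308.3541, 2013.

\end{thebibliography}

\end{document}
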